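# Extendible quantum measurements and asymptotic rates of classical communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singh, Nuradha, and Wilde used $k$-extendible measurements to construct a hierarchy of semidefinite upper bounds on the one-shot classical capacity of a quantum channel. Its first level is the Matthews–Wehner bound. We ask whether a fixed higher level still improves on the first in the limit of many channel uses and vanishing error. We show that level $k$ lowers the rate by at most a factor of $k$, and that explicit measurement channels of growing dimension approach this factor. For every measurement channel with positive definite POVM elements, level two strictly lowers the rate unless level one already gives the classical capacity. In contrast, no level lowers the rate of a channel that is neither antidegradable nor PPT. For the hierarchy without PPT constraints we obtain a dichotomy: for almost every channel, level two falls below the entanglement-assisted capacity if and only if the channel is antidegradable. Likewise, for a positive definite alternative, type-I error below $1/2$, and almost every null state, two-extendible measurements attain the relative entropy in Stein's lemma if and only if the null state is *not* two-extendible.

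## I. Introduction

Converse bounds in channel coding often come from hypothesis testing. A good code distinguishes the channel from a useless one, and any restriction obeyed by the resulting test sharpens the bound. Matthews and Wehner [2] applied this principle to classical communication over quantum channels. Unrestricted tests lead to the entanglement-assisted capacity $C_E$. Tests with positive partial transpose (PPT) lead to a tighter bound for unassisted codes.

Singh, Nuradha, and Wilde [1] added the restriction that the test be *$k$-extendible*, meaning that it can be performed between one reference system and $k$ receivers at once. They found numerically that $k=2$ beats the PPT bound for one use of a qutrit channel. They also showed that, for fixed $k$, the bound for $n$ uses is computable in time polynomial in $n$. This raises a question: **does a fixed level of the hierarchy improve the rate as $n\to\infty$, and by how much?**

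We give three answers.

1. Level $k$ lowers the rate by at most a factor of $k$, and this constant is optimal, with or without PPT constraints (Theorem 2). In particular, each level has a strictly smaller rate than the previous one on some channel.
2. No level lowers the rate of a channel that is neither antidegradable nor PPT (Theorem 3). This covers every channel of positive quantum capacity, and also the qutrit example of [1].
3. Without PPT constraints, level two lowers the rate of almost every antidegradable channel and of no other channel. With or without them, it lowers the rate of every measurement channel that has positive definite POVM elements and classical capacity below $C_E$ (Theorems 3 and 4).

Antidegradability matters because it allows two receivers to hold the correct output together. Both must then accept, and reconciling their tests can cost a positive rate. For any other channel, a few uses identify the only receiver who needs to be tested.

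Extendibility of channels was developed in [3], [4], and further hierarchies for measurements and channel coding appear in [5], [6]. The convergence results in [1], [4]–[6] let the level grow at fixed dimension. We take the opposite limit. The closest precedent for our converses is the example of Mosonyi, Szilágyi, and Weiner [7], in which testing against two alternatives together has a smaller exponent than testing against either one. Incompatible decoders on the outputs of an antidegradable channel also underlie the strong converse for quantum communication in [8]. The gap between assisted and unassisted capacity is studied in [15], [16].

Several of our tools are borrowed. Hirschman's inequality [9] was applied to entropy inequalities in [10] and to PPT distillation by Lami [11]. The derivative in (7) below is a relative version of the modular commutator of [12]. We treat correlated inputs by the postselection technique [13], and our identification of a receiver resembles port-based teleportation [14].

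Section II fixes the definitions. Section III treats hypothesis testing, and Section IV treats channels. The longer proofs are in the appendices.

## II. Notations and preliminaries

Systems are finite dimensional with $|A|,|B|\ge2$. Logarithms are natural, and operator powers are taken on the support. For an operator $X$ on $AB$, we write $X_i$ for $X_{AB_i}\otimes I$ on $AB_1\cdots B_k$. A *test* is an operator $0\le T\le I$, and $D$ is the quantum relative entropy. The Choi operator $\Gamma^{\mathcal N}_{AB}$ of a channel satisfies $\operatorname{Tr}_B\Gamma^{\mathcal N}=I_A$. "Interior" and "almost every" refer to the affine space spanned by the states, or the Choi operators, of the given dimensions.

A state $\omega_{AB_1B_2}$ *extends* $\rho_{AB}$ if $\omega_{AB_1}=\omega_{AB_2}=\rho$, and $\rho$ is then *two-extendible*. A channel with outputs $B_1B_2$ extends $\mathcal N$ if both of its marginals equal $\mathcal N$. Such a channel exists exactly when $\mathcal N$ is antidegradable, or equivalently when its Choi state is two-extendible [17]. A channel is PPT if its Choi operator is.

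**Definition 1** ([1]). A test $T_{AB}$ is *$k$-extendible* if there is a POVM $\{G^S\}_{S\subseteq[k]}$ on $AB_1\cdots B_k$ such that:

- (E1) $\sum_{S\ni i}G^S=T_i$ for every $i$;
- (E2) the family is covariant under permutations of the receivers;
- (E3) $\operatorname{Tr}_A[G^S+G^{S\cup\{k\}}]$ acts trivially on $B_k$ for every $S\subseteq[k-1]$.

Here $S$ is the set of receivers who accept. We let $D_H^{\varepsilon,k}(\rho\|\sigma)$ be the maximum of $-\log\operatorname{Tr}[T\sigma]$ over $k$-extendible tests with $\operatorname{Tr}[T\rho]\ge1-\varepsilon$.

For a channel, let $C_k^\varepsilon(\mathcal N)$ be the maximum of $-\log\lambda$ over states $\rho_A$ and operators $Q_{AB}$ and $Q^S\ge0$, where $(Q,\{Q^S\})$ satisfies (E1)–(E3) and

$$\sum_SQ^S=\rho_A\otimes I,\qquad \operatorname{Tr}_AQ\le\lambda I_B,\qquad \operatorname{Tr}[Q\Gamma^{\mathcal N}]\ge1-\varepsilon.\tag{1}$$

Define $\widehat C_k^\varepsilon$ by also requiring each $Q^S$ to remain positive when any subset of the $B_i$ is transposed. This is the bound of [1], and $\widehat C_1^\varepsilon$ is the PPT bound of [2].

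**Remark 1.** Condition (E1) belongs to [1, Definition 4] and to the derivation in [1, Appendix C], although the display in [1, Theorem 1] omits it. We always impose it. That appendix also states (E3) without the trace over $A$. Our results hold for either form of (E3): our constructions satisfy the stronger one, and our converses use neither.

We study the rates

$$R_k(\mathcal N):=\lim_{\varepsilon\to0}\limsup_{n\to\infty}\tfrac1nC_k^\varepsilon(\mathcal N^{\otimes n}),\tag{2}$$

and $\widehat R_k$, defined from $\widehat C_k^\varepsilon$ in the same way. Both are nonincreasing in $k$. By [1], [2], [18], the classical capacity $C$ satisfies

$$C\le\widehat R_k\le R_k\le R_1=C_E=\max_{\rho_A}D(\rho_{AB}\|\rho_A\otimes\rho_B),\qquad \rho_{AB}:=\rho_A^{1/2}\Gamma^{\mathcal N}\rho_A^{1/2}.\tag{3}$$

We call a maximizer in (3) an *optimal input*.

A *measurement channel* has the form $X\mapsto\sum_b\operatorname{Tr}[E_bX]\,|b\rangle\langle b|$ for a POVM $\{E_b\}$. For such a channel, dephasing all the $B_i$ preserves feasibility in (1) and makes the PPT constraints automatic. Hence $\widehat C_k^\varepsilon=C_k^\varepsilon$ and $\widehat R_k=R_k$.

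## III. Extendible measurements on many copies

For positive definite states $\rho$ and $\sigma$, expand

$$L:=\log\rho-\log\sigma=\Lambda_0\otimes I_B+\sum_{\mu\ge1}\Lambda_\mu\otimes\Theta_\mu,\tag{4}$$

where $\{\Theta_\mu\}$ is an orthonormal basis of the traceless Hermitian operators on $B$.

**Theorem 1.** *Let $\rho_{AB}$ and $\sigma_{AB}>0$ be states.*

*(a) If $\rho$ is not two-extendible, $0<\varepsilon<1$, and $\log k_n=o(n)$, then $\frac1nD_H^{\varepsilon,k_n}(\rho^{\otimes n}\|\sigma^{\otimes n})\to D(\rho\|\sigma)$.*

*(b) If $\rho$ is in the interior of the two-extendible states, the $\Lambda_\mu$ with $\mu\ge1$ do not all commute, and $0<\varepsilon<1/2$, then*

$$\limsup_{n\to\infty}\tfrac1nD_H^{\varepsilon,2}(\rho^{\otimes n}\|\sigma^{\otimes n})<D(\rho\|\sigma).$$

*For each $\sigma>0$, almost every two-extendible $\rho$ satisfies the assumptions of (b).*

Part (b) fails for $\varepsilon>1/2$, because $T/2$ is two-extendible for every test $T$.

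### A. Unextendible states

**Lemma 1.** *If $\rho$ is not two-extendible, there is a constant $c_0$ with the following property. For all $k$, $\delta\in(0,1)$, and $\ell\ge c_0\log(2k/\delta)$, there is a separable test $M$ on $A^\ell B^\ell$ with*

$$\operatorname{Tr}[M\rho^{\otimes\ell}]\ge1-\delta,\qquad\sum_{i=1}^kM_i\le(1+\delta)I.\tag{5}$$

*If $\rho$ is also not PPT, the second inequality remains true after transposing any subset of the receivers.*

*Proof.* See Appendix A. ∎

*Proof of Theorem 1(a).* Given a test $T$ on $n-\ell$ copies, put $T'=M\otimes T/(1+\delta)$. This test is $k$-extendible, with $G^{\{i\}}=T'_i$, $G^\emptyset=I-\sum_iT'_i$, and all other elements zero. Compared with $T$, its type-I error is larger by at most $2\delta$, and its type-II error is no larger. Since we may take $\ell=o(n)$, the claim follows from quantum Stein's lemma and its strong converse [19]. ∎

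### B. Extendible states

For an extension $\omega$ of $\rho$ and $t\in\mathbb R$, define

$$\omega^t:=(\sigma^{it}\rho^{-it})_1\,\omega\,(\rho^{it}\sigma^{-it})_1.\tag{6}$$

This rotation preserves the relative entropy of the first marginal to $\sigma$. If it lowers that of the second marginal, the two receivers cannot both run an optimal test. The next lemma states this in a form that is stable under perturbation.

**Lemma 2.** *Let $\omega$ extend $\rho$, and let $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$. Let $\Sigma$ be a set of positive definite states such that $\sigma$ is a limit of members of $\Sigma$ that commute with $\sigma$. Suppose that $r\ge D(\rho\|\sigma)$ and $D(\omega^t_{AB_2}\|\sigma)<r$ for some $t$.*

*Then there are $\gamma>0$ and a neighborhood $\mathcal O$ of $\omega$ such that the following holds for every $n$. If a test $T$ satisfies $\operatorname{Tr}[T\tau^{\otimes n}]\le e^{-n(r-\gamma)}$ for all $\tau\in\Sigma$, and $0\le G\le T_i$ for $i=1,2$, then $\operatorname{Tr}[G\,\omega'^{\otimes n}]\le e^{-\gamma n}$ for every state $\omega'\in\mathcal O$.*

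*Proof.* See Appendix B. ∎

*Proof of Theorem 1(b).* An interior point $\rho$ is a proper mixture of a two-extendible state and the maximally mixed state. It therefore has an extension $\omega>0$. Differentiating (6) gives

$$\frac{d}{dt}D(\omega^t_{AB_2}\|\sigma)\Big|_{t=0}=\operatorname{Tr}\big[\omega\,i[L_1,L_2]\big].\tag{7}$$

The Hermitian operator $Y=i\sum_{\mu,\nu\ge1}[\Lambda_\mu,\Lambda_\nu]\otimes\Theta_\mu\otimes\Theta_\nu$ is nonzero, and $\operatorname{Tr}_{B_1}Y=\operatorname{Tr}_{B_2}Y=0$. Thus $\omega+\eta Y$ extends $\rho$ for small $\eta$, and this replacement adds $\eta\|Y\|_2^2$ to (7). So (7) is nonzero for some extension, and Lemma 2 applies to it with $\Sigma=\{\sigma\}$ and $r=D(\rho\|\sigma)$.

For a two-extendible test with type-I error at most $\varepsilon$, the element $G=G^{\{1,2\}}$ satisfies $\operatorname{Tr}[G\omega^{\otimes n}]\ge1-2\varepsilon$. Its type-II error must therefore exceed $e^{-n(r-\gamma)}$ for large $n$.

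For the last assertion, the boundary of a convex set is null. The function $\sum_{\mu,\nu\ge1}\|[\Lambda_\mu,\Lambda_\nu]\|_2^2$ is real analytic on the positive definite states, and it is not identically zero because $L$ is arbitrary up to a scalar. Its zero set is therefore null as well. ∎

## IV. Application to classical communication rates

### A. The largest possible improvement

For $d\ge2$ and $0<p<1$, let $\mathcal M_{d,p}$ be the measurement channel on $\mathbb C^d$ with POVM

$$E_b=2^{-d}\big[(1-p)\,bb^{\mathsf T}+pI\big],\qquad b\in\{\pm1\}^d.$$

The maximally mixed input in (3) gives $C_E(\mathcal M_{d,p})\ge(1-p)\log d-\log2$.

**Theorem 2.** *Every channel satisfies $\widehat R_k\ge\widehat R_1/k$ and $R_k\ge R_1/k$. For all $n$, $k$, and $\varepsilon<1/k$,*

$$C_k^\varepsilon(\mathcal M_{d,p}^{\otimes n})\le n\Big(\frac{\log d}{k}+\log\frac{4k^2}{p}\Big)+\log\frac1{1-k\varepsilon}.\tag{8}$$

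*Consequently, for fixed $k$, $p=1/\log d$, and $d\to\infty$,*

$$\widehat R_k(\mathcal M_{d,p})=R_k(\mathcal M_{d,p})=\frac{\log d}{k}+O(\log\log d).\tag{9}$$

*The constant $1/k$ is therefore optimal for both hierarchies.*

*Proof.* See Appendix C. ∎

### B. Channels with no improvement

**Theorem 3.** *If $\mathcal N$ is not antidegradable, there is a constant $c_0$ such that*

$$C_k^{\varepsilon+2\delta}(\mathcal N^{\otimes(n+\ell)})\ge C_1^\varepsilon(\mathcal N^{\otimes n})$$

*for all $n,k$, all $\varepsilon,\delta>0$ with $\varepsilon+2\delta<1$, and all $\ell\ge c_0\log(2k/\delta)$. Hence $R_k=C_E$ for every $k$. If $\mathcal N$ is also not PPT, the same inequality holds for $\widehat C$, and $\widehat R_k=\widehat R_1$ for every $k$.*

*Proof.* See Appendix A. ∎

Since $\ell$ is logarithmic in $k$, even a level that grows subexponentially with $n$ leaves these rates unchanged.

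**Remark 2.** The example of [1] has Choi state $\frac27\Phi+\frac5{21}\sum_{a\in\mathbb Z_3}|a,a+1\rangle\langle a,a+1|$, where $\Phi$ is maximally entangled. Its partial transpose has the principal submatrix $\frac1{21}\left(\begin{smallmatrix}5&2\\2&0\end{smallmatrix}\right)$, so it is not PPT.

Suppose that it had an extension, and let $v$ be a vector in its support. The first marginal forces $v_{a,a,b}$ to be independent of $a$. The second forces this entry to vanish when $b=a+2$. So all $v_{a,a,b}$ vanish, which contradicts the positive weight of $\Phi$. Theorem 3 thus applies, and the gain in [1, Fig. 1] does not survive in the rate.

**Remark 3.** The rates $\widehat R_k$ need not converge to $C$. For a unit vector $\psi$ and uniform $b$, we have $\mathbb E|\langle b,\psi\rangle|^4\le3$. By Jensen's inequality, every output of $\mathcal M_{d,p}$ has relative entropy at most $\log3$ to the uniform distribution. Additivity for entanglement-breaking channels [20] then gives $C(\mathcal M_{d,p}\otimes\mathrm{id}_2)\le\log6$. On the other hand, Theorem 3 gives

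$$\widehat R_k(\mathcal M_{d,p}\otimes\mathrm{id}_2)=\widehat R_1(\mathcal M_{d,p}\otimes\mathrm{id}_2)\ge(1-p)\log d-\log2$$

for every $k$. One noiseless qubit per use thus removes the entire improvement in (9).

### C. Channels with an improvement at level two

**Proposition 1.** *Let $\mathcal N$ be antidegradable. Suppose that for every optimal input $\rho_A$ there are an extension $\mathcal B$ of $\mathcal N$ and $t\in\mathbb R$ with $D(\omega^t_{AB_2}\|\sigma)<C_E$, where $\omega=\rho_A^{1/2}\Gamma^{\mathcal B}\rho_A^{1/2}$ and $\sigma=\rho_A\otimes\rho_B$. Then $R_2(\mathcal N)<C_E(\mathcal N)$.*

**Theorem 4.**

*(a) In all dimensions $|A|,|B|\ge2$, almost every channel satisfies $R_2<C_E$ if and only if it is antidegradable.*

*(b) A measurement channel with positive definite POVM elements satisfies $\widehat R_2<\widehat R_1$ if and only if $C<\widehat R_1$.*

*(c) The depolarizing channel $X\mapsto(1-p)X+p\operatorname{Tr}[X]I/d$, with $0\le p<1$, satisfies $R_2<C_E$ if and only if $p\ge d/(2d+2)$. In particular, $R_2$ is discontinuous at this threshold.*

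*Proof of both statements.* See Appendix D. ∎

## V. Conclusion and future works

A fixed level of the hierarchy of [1] can improve the asymptotic Matthews–Wehner bound, by a factor whose supremum is exactly $k$. Without PPT constraints, antidegradability decides whether there is an improvement, apart from a null set of channels.

With PPT constraints, we have decided this for channels that are neither antidegradable nor PPT, and for measurement channels with positive definite elements. The remaining cases are open. We also do not know an exact formula for $R_k$, or the value of $\inf_kR_k$ for measurement channels.

## Appendix

### A. Proofs of Lemma 1 and Theorem 3

*Lemma 1.* Fix informationally complete POVMs on $A$ and $B$, with $N_0$ outcome pairs. Let $P_\xi$ be their joint distribution on a state $\xi$. By compactness, there is $\eta>0$ such that no state $\omega$ has $\|P_{\omega_{AB_i}}-P_\rho\|_\infty\le2\eta$ for both $i=1,2$.

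Let $M$ measure each of the $\ell$ copies and accept when the empirical distribution is within $\eta$ of $P_\rho$. By Hoeffding's inequality, $\operatorname{Tr}[M\rho^{\otimes\ell}]\ge1-2N_0e^{-\ell\eta^2/2}$.

All $k$ receivers can run this test together, using the same outcomes on $A^\ell$. Fix two of them and an arbitrary input state, and measure the copies in order. Let $\omega^{(j)}$ be the state of the $j$th copy of $AB_1B_2$ conditioned on the earlier outcomes, and let $\bar\omega$ be the average of these states. By Azuma's inequality, both empirical distributions are within $\eta$ of the corresponding $P_{\bar\omega_{AB_i}}$, except with probability $4N_0e^{-\ell\eta^2/2}$. By the choice of $\eta$, both receivers can accept only in that exceptional event.

The number $N$ of accepting receivers satisfies $N\le1+\binom N2$. Taking expectations in an arbitrary state gives

$$\sum_iM_i\le\big(1+2k^2N_0e^{-\ell\eta^2/2}\big)I,$$

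which proves (5) for a suitable $c_0$.

Transposing a receiver replaces his local POVM by its transpose. If $\rho$ is not PPT, no state produces $P_\rho$ under this modified measurement. Shrink $\eta$ so that no state comes within $2\eta$ of doing so. The same argument then applies to every pair of receivers, transposed or not. ∎

*Theorem 3.* Apply Lemma 1 to the Choi state. Given a level-one feasible point $(\rho_{A^n},Q,\lambda)$, take the input $|A|^{-\ell}I\otimes\rho_{A^n}$ and set

$$Q^{\{i\}}=\frac{M_i\otimes Q_i}{(1+\delta)|A|^\ell},$$

$$|A|^\ell Q^\emptyset=\Big(I-\frac{\sum_iM_i}{1+\delta}\Big)\otimes(\rho_{A^n}\otimes I)+\sum_i\frac{M_i\otimes(\rho_{A^n}\otimes I-Q_i)}{1+\delta},$$

with all other $Q^S$ zero. These operators are positive, have the required sum, and satisfy (E1)–(E3). Since $|A|^{-\ell}\operatorname{Tr}_{A^\ell}M\le I$, the same $\lambda$ is admissible. The acceptance probability is at least $(1-\varepsilon)(1-\delta)/(1+\delta)\ge1-\varepsilon-2\delta$.

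If the level-one point obeys the PPT constraints and $\mathcal N$ is not PPT, every displayed tensor factor remains positive under partial transposition. ∎

### B. Proof of Lemma 2

*A bound on acceptance probabilities.* For $X\ge0$ on $AB$, define

$$g_r(X)=\inf_{\tau\in\Sigma,\ 0\le s\le1}\Big\{\log\big\|\tau^{-s/2}X\tau^{-s/2}\big\|_{1/(1-s)}-sr\Big\}.$$

As an infimum of continuous functions, this is upper semicontinuous in $(r,X)$, with values in $[-\infty,\infty)$.

For a test $T$ and a state $\tau$, the Araki–Lieb–Thirring inequality gives $\|\tau^{s/2}T\tau^{s/2}\|_{1/s}\le(\operatorname{Tr}[\tau T])^s$. Hence, if $\operatorname{Tr}[T\tau^{\otimes n}]\le e^{-nr}$ for all $\tau\in\Sigma$, Hölder's inequality yields

$$\operatorname{Tr}[TX^{\otimes n}]\le e^{ng_r(X)}.\tag{B1}$$

When $\operatorname{supp}X\subseteq\operatorname{supp}\sigma$, the assumption on $\Sigma$ lets us take $\tau=\sigma$ in the infimum, by passing to a limit. We obtain three bounds.

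- (i) $g_r(X)\le\log\operatorname{Tr}X$, by taking $s=0$.
- (ii) $g_r(X)\le-r$ if $X\le\sigma$, by taking $s=1$.
- (iii) $g_r(\xi)<0$ for a state with $D(\xi\|\sigma)<r$. Indeed, the expression in braces is $s(\widetilde D_{1/(1-s)}(\xi\|\sigma)-r)$, and the sandwiched Rényi divergence $\widetilde D_\alpha$ tends to $D$ as $\alpha\to1$ [21].

*An analytic family.* Let $|\omega\rangle$ be the canonical purification of $\omega$, and put

$$|x(z)\rangle=(\sigma^{z/2}\rho^{-z/2})_1|\omega\rangle.$$

Let $X^{(i)}(z)$ be its marginal on $AB_i$, and let $h(z)=\min_{i=1,2}g_r(X^{(i)}(z))$. Then

$$X^{(1)}(z)=\sigma^{z/2}\rho^{1-\operatorname{Re}z}\sigma^{\bar z/2},\qquad X^{(2)}(2it)=\omega^t_{AB_2}.$$

Consider the strip $-\theta\le\operatorname{Re}z\le1$ for small $\theta>0$. On its right edge, $h\le-r$ by (ii). On its left edge, (i) gives

$$h\le a_\theta:=\log\operatorname{Tr}[\rho^{1+\theta}\sigma^{-\theta}]=\theta D(\rho\|\sigma)+O(\theta^2),$$

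where $a_\theta\ge0$. By (iii) and semicontinuity, $h\le-\kappa<0$ in a neighborhood of $2it$. This neighborhood contains $-\theta+iJ$ for a fixed bounded interval $J$ and all small $\theta$.

Let $\mu_\theta$ be the harmonic measure of the strip at $0$. It gives mass $\theta/(1+\theta)$ to the right edge, and its density at $-\theta+iy$ is

$$\frac{\sin\beta}{2(1+\theta)\big(\cosh\frac{\pi y}{1+\theta}-\cos\beta\big)},\qquad\beta=\frac{\pi\theta}{1+\theta}.$$

Thus $\mu_\theta(-\theta+iJ)\ge c_1\theta$ for some $c_1>0$ and all small $\theta$. Since $r\ge D(\rho\|\sigma)$,

$$\int h\,d\mu_\theta\le\frac{a_\theta-\theta r}{1+\theta}-\kappa c_1\theta\le O(\theta^2)-\kappa c_1\theta.$$

Fix $\theta$ so that this is negative.

*Perturbation.* Define $h'$ like $h$, with $r$ replaced by $r-\gamma$ and $|x(z)\rangle$ replaced by $|x'(z)\rangle=|x(z)\rangle+|\omega'\rangle-|\omega\rangle$. By (i), these functions are uniformly bounded above on the strip. Canonical purification is continuous. Semicontinuity and Fatou's lemma therefore give $\gamma>0$ and a neighborhood $\mathcal O$ such that $\int h'\,d\mu_\theta\le-2\gamma$ for all $\omega'\in\mathcal O$.

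The function $F(z)=\langle\omega'|^{\otimes n}G|x'(z)\rangle^{\otimes n}$ is entire and bounded on the strip. Cauchy–Schwarz, $G\le T_i$, and (B1) give $|F(z)|^2\le e^{nh'(z)}$. Hirschman's inequality [9], [10] states that $\log|F(0)|\le\int\log|F|\,d\mu_\theta$ for such a function. Therefore $\operatorname{Tr}[G\omega'^{\otimes n}]=F(0)\le e^{-\gamma n}$. ∎

### C. Proof of Theorem 2

*Lower bound.* Let $(\rho,Q,\lambda)$ be feasible at level one for $n$ uses. Split $kn$ uses into $k$ blocks, and match the blocks to the receivers by a uniformly random permutation. Each receiver decides using the pair $\{Q,\rho\otimes I-Q\}$ on his own block.

The resulting $Q^S$ are averages of tensor products of these operators and identities. They sum to $\rho^{\otimes k}\otimes I$, satisfy (E1)–(E3), and inherit any PPT constraints. Each receiver's marginal is $Q$ on a random block and $\rho\otimes I$ on the others, so $\lambda$ and $\varepsilon$ are unchanged. Thus $C_k^\varepsilon(\mathcal N^{\otimes kn})\ge C_1^\varepsilon(\mathcal N^{\otimes n})$, and likewise for $\widehat C$.

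*An extension of $\mathcal M_{d,p}$.* Put $a=\sqrt{1-p}$, and draw $c\in\{\pm1\}^d$ uniformly. Obtain $b_1,\dots,b_k$ from $c$ by flipping signs independently with probability $(1-a)/2$. Since $\mathbb E[cc^{\mathsf T}\mid b_j]=a^2b_jb_j^{\mathsf T}+pI$, the operator

$$\Gamma=\mathbb E\big[cc^{\mathsf T}\otimes|b_1\cdots b_k\rangle\langle b_1\cdots b_k|\big]$$

is the Choi operator of a channel whose $k$ marginals all equal $\mathcal M_{d,p}$.

Take a feasible point for $n$ uses and $n$ independent samples of these variables. Write $\mathbf b_j$ for the string held by receiver $j$. Let $K$ be the diagonal block of $Q^{[k]}$ at $(\mathbf b_1,\dots,\mathbf b_k)$, and let $Q(\mathbf b_j)$ be the diagonal block of $Q$ at $\mathbf b_j$. These random operators on $A^n$ satisfy $0\le K\le Q(\mathbf b_j)$ and $\operatorname{Tr}Q(\mathbf b_j)\le\lambda$.

On random vectors, define the seminorm $\|u\|_K^2=\mathbb E\langle u|K|u\rangle$. For every $j$,

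$$\|u\|_K^2\le\lambda\max_{\mathbf b_j}\big\|\mathbb E[uu^\dagger\mid\mathbf b_j]\big\|_\infty.\tag{C1}$$

The numbers $\operatorname{Tr}[Q^S\Gamma^{\otimes n}]$ form a probability distribution under which each receiver accepts with probability at least $1-\varepsilon$. The union bound gives

$$\|c^{(1)}\otimes\cdots\otimes c^{(n)}\|_K^2\ge1-k\varepsilon.\tag{C2}$$

*Splitting the signal.* Write $c=u_0+u_1+\cdots+u_k$, where

$$u_i=\frac ap(b_i-ac)\quad(1\le i\le k),\qquad u_0=c-\sum_{i\ge1}u_i.$$

We have $\mathbb E[c\mid b_j]=ab_j=\mathbb E[u_j\mid b_j]$. Also $\mathbb E[u_i\mid c,b_j]=0$ for $i\ge1$ with $i\ne j$. Hence $\mathbb E[u_i\mid b_j]=0$ for all $i\ne j$, including $i=0$.

Given $b_j$, the coordinates of $u_i$ are independent. By sign symmetry, their conditional second moments equal the unconditional ones. These are $a^2/p\le1/p$ for $i\ge1$, and $1+ka^2/p\le k/p$ for $i=0$. Bounding the norm by the trace when $i=j$, we get

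$$\big\|\mathbb E[u_iu_i^{\mathsf T}\mid b_j]\big\|_\infty\le\begin{cases}d/p,&i=j,\\k/p,&i=0,\\1/p,&\text{otherwise.}\end{cases}$$

Expand the vector in (C2) as $\sum_wu_w$, where $w\in\{0,\dots,k\}^n$ and $u_w=\bigotimes_lu^{(l)}_{w_l}$. In each word $w$, some $j\in[k]$ occurs at most $n/k$ times. Applying (C1) with this $j$ gives

$$\|u_w\|_K^2\le\lambda\,d^{n/k}p^{-n}k^{n_0(w)},$$

where $n_0(w)$ is the number of zeros in $w$. By the triangle inequality,

$$1-k\varepsilon\le\lambda\,d^{n/k}p^{-n}(k+\sqrt k)^{2n}.$$

This proves (8). Combining it with $R_k\ge C_E/k$ and the lower bound on $C_E(\mathcal M_{d,p})$ gives (9). ∎

### D. Proofs of Proposition 1 and Theorem 4

#### 1) Proposition 1

Let $A'$ be the channel input, and let $\Sigma$ be the set of positive definite product states on $AB$. For every pure state $\psi_{AA'}$, there is an extension $\mathcal B$ such that Lemma 2 applies to $\omega=\mathcal B(\psi)$, with $r=C_E$ and $\sigma$ the product of the marginals of $\mathcal N(\psi)$. If $\mathcal N(\psi)$ has mutual information $C_E$, this is the hypothesis, up to a unitary on $A$. Otherwise any extension works with $t=0$.

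By compactness, we can partition the pure states into Borel sets $\Omega_1,\dots,\Omega_N$ and choose extensions $\mathcal B_j$ and one $\gamma>0$ such that the conclusion of Lemma 2 holds for $\mathcal B_j(\psi)$ whenever $\psi\in\Omega_j$. Fix $0<\varepsilon<1/(4N^2)$.

Take a level-two feasible point for $n$ uses. By averaging, assume that $\rho_{A^n}$ is permutation invariant. The projector onto the symmetric subspace of $(AA')^n$ is $\nu_n\int\psi^{\otimes n}d\psi$, with $\nu_n\le(n+1)^{|A|^2}$. Consequently $\zeta=\int\psi_A^{\otimes n}d\psi$ satisfies $\alpha^{\otimes n}\le\nu_n\zeta$ for every state $\alpha_A$. Set

$$\bar\rho=(1-\varepsilon)\rho_{A^n}+\varepsilon\zeta,\qquad T=(1-\varepsilon)\bar\rho^{-1/2}Q\bar\rho^{-1/2},\qquad G=(1-\varepsilon)\bar\rho^{-1/2}Q^{\{1,2\}}\bar\rho^{-1/2}.$$

Then $0\le G\le T_i\le I$ and $G\ge T_1+T_2-I$. Moreover, $\operatorname{Tr}[T\tau^{\otimes n}]\le\nu_n\lambda/\varepsilon$ for all $\tau\in\Sigma$.

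The canonical purification $|\phi\rangle$ of $\bar\rho$ lies in the symmetric subspace, and $\operatorname{Tr}[T\mathcal N^{\otimes n}(\phi)]\ge1-2\varepsilon$. The tests $H^{(j)}=(\mathcal B_j^\dagger)^{\otimes n}(G)$ therefore satisfy $\langle\phi|H^{(j)}|\phi\rangle\ge1-4\varepsilon$. Decompose

$$|\phi\rangle=\sum_j|\phi_j\rangle,\qquad|\phi_j\rangle=\Big(\nu_n\int_{\Omega_j}\psi^{\otimes n}d\psi\Big)|\phi\rangle.$$

The operator in parentheses lies between $0$ and $I$, so $\|\phi_j\|\le1$.

Suppose that $\nu_n\lambda/\varepsilon\le e^{-n(C_E-\gamma)}$. Lemma 2 and Cauchy–Schwarz give

$$|\langle\phi|H^{(j)}|\phi_j\rangle|\le\nu_ne^{-\gamma n/2},\qquad|\langle\phi|(I-H^{(j)})|\phi_j\rangle|\le2\sqrt\varepsilon.$$

Summing over $j$ yields $1\le N(\nu_ne^{-\gamma n/2}+2\sqrt\varepsilon)$, which is false for large $n$. Hence $R_2\le C_E-\gamma$. ∎

#### 2) Theorem 4(a)

Theorem 3 handles channels that are not antidegradable. After discarding null sets, we may assume that $\mathcal N$ is in the interior of the antidegradable channels and is not constant, so that $C_E>0$. As in the proof of Theorem 1(b), it has an extension with $\Gamma^{\mathcal B}>0$.

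Let $\rho_A$ be an optimal input, with support $W$ of dimension $m\ge2$. Form (4) on $W\otimes B$, with $\rho=\rho_{AB}$ and $\sigma=\rho_A\otimes\rho_B$. Suppose that the $\Lambda_\mu$ with $\mu\ge1$ do not all commute. For small $\eta$, the operator $\Gamma^{\mathcal B}+\eta\rho_A^{-1/2}Y\rho_A^{-1/2}$ is the Choi operator of another extension, so the argument following (7) verifies the hypothesis of Proposition 1 at this input.

Thus $R_2=C_E$ requires an optimal input for which

$$L=\Lambda_0\otimes I+\sum_{x=1}^m|x\rangle\langle x|\otimes J_x,\tag{D1}$$

where $\{|x\rangle\}$ is an orthonormal basis of $W$ and each $J_x$ is traceless. We show that such channels form a null set.

Write $\Gamma=\Gamma^{\mathcal N}$. For linear maps $V:A\to W$, the mutual information of $V\Gamma V^\dagger/\|V\|_2^2$ is smooth near $V=\rho_A^{1/2}$ and maximal there. Its derivative vanishes, which gives

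$$\operatorname{Tr}_B\big[(L-C_E)\rho_A^{1/2}\Gamma\big]=0.\tag{D2}$$

Each $J_x$ is nonzero. Otherwise (D2) would give $\langle x|\Lambda_0=C_E\langle x|$. The state $\xi=|x\rangle\langle x|\otimes\rho_B$ would then satisfy

$$C_E=\operatorname{Tr}[L\xi]=D(\xi_A\|\rho_A)-D(\xi\|\rho)\le0$$

by data processing, a contradiction. For $|y\rangle\in W^\perp$, equation (D2) also gives

$$\operatorname{Tr}\big[J_x\,\langle x|\rho_A^{1/2}\Gamma|y\rangle\big]=0.\tag{D3}$$

Now put $d=|A|$ and $q=|B|^2-1\ge3$. By (D1),

$$\rho\propto\exp\Big(H\otimes I+\sum_x|x\rangle\langle x|\otimes K_x\Big)\quad\text{on }W\otimes B,$$

with $H$ and the $K_x$ Hermitian and traceless. The projectors $|x\rangle\langle x|$, together with $H$ and the $K_x$, range over a manifold of dimension

$$(2dm-m^2-m)+(m^2-1)+mq.$$

These data determine $\rho_A$, the $J_x$, and the compression of $\Gamma$ to $W\otimes B$. Fixing that compression imposes $m^2q$ real affine conditions on $\Gamma$. The blocks $\langle x|\rho_A^{1/2}\Gamma|y\rangle$ are further independent coordinates of $\Gamma$, each an arbitrary traceless matrix. On the open set of data with all $J_x\ne0$, equation (D3) therefore imposes another $2m(d-m)$ independent real conditions.

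The number of conditions exceeds the dimension of the data by $(m-1)(mq-2m-1)>0$. For each $m$, the exceptional Choi operators thus lie in a smooth image of a manifold of lower dimension. This is a null set. ∎

#### 3) Theorem 4(b)

Here $\widehat R_1=C_E$ and $C\le\widehat R_2=R_2$. It suffices to verify the hypothesis of Proposition 1 when $C<C_E$.

For an optimal input, $\rho_{AB}=\sum_b\rho_b\otimes|b\rangle\langle b|$, where each $\rho_b=\rho_A^{1/2}E_b^{\mathsf T}\rho_A^{1/2}$ is positive definite on $W=\operatorname{supp}\rho_A$. If all the $\rho_b$ commuted, measuring $A$ in a common eigenbasis would prepare an input ensemble with Holevo information $C_E$. So $K=\log\rho_b$ and $K'=\log\rho_{b'}$ fail to commute for some $b,b'$.

Write $P_{ef}=|ef\rangle\langle ef|$. For a state $\xi$ on $W$ and small $\eta>0$, let

$$\omega=\sum_e\rho_e\otimes P_{ee}+\eta\,\xi\otimes(P_{bb'}+P_{b'b}-P_{bb}-P_{b'b'}).$$

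This state comes from an extension of the channel, because $E_b,E_{b'}>0$.

The factor $\sigma^{it}$ in (6) is a product unitary and does not affect $D(\omega^t_{AB_2}\|\sigma)$, so we omit it. Let $\mathcal U$ and $\mathcal U'$ be conjugation by $e^{-itK}$ and $e^{-itK'}$. The blocks $b$ and $b'$ of the second marginal become $\rho_b+\eta\Delta$ and $\rho_{b'}-\eta\Delta$, where $\Delta=\mathcal U'(\xi)-\mathcal U(\xi)$. The other blocks are unchanged. Hence

$$D(\omega^t_{AB_2}\|\sigma)=C_E+\eta\operatorname{Tr}[\xi Z]+O(\eta^2),\qquad Z=(\mathcal U'^\dagger-\mathcal U^\dagger)(K-K').$$

The operator $Z$ is Hermitian and traceless, and

$$\operatorname{Tr}[KZ]=-\tfrac12\|K-\mathcal U'^\dagger(K)\|_2^2.$$

This is nonzero for some $t$, so $Z$ then has a negative eigenvalue. Take $\xi$ to be a corresponding eigenstate and $\eta$ small. ∎

#### 4) Theorem 4(c)

The Choi state is isotropic, with overlap $f=1-p+p/d^2>1/d^2$ with the maximally entangled state $\Phi$. Since $\Phi_1\Phi_2\Phi_1=\Phi_1/d^2$, the largest eigenvalue of $\Phi_1+\Phi_2$ is $1+1/d$. If $p<d/(2d+2)$, then $2f>1+1/d$. No extension exists in that case, and Theorem 3 applies.

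Otherwise, let $\omega_0$ be the normalized projector onto the top eigenspace. Both of its marginals are isotropic with overlap $(1+1/d)/2$. Therefore $\omega=s\omega_0+(1-s)I/d^3$ extends the Choi state for some $s\in(0,1]$.

The maximally mixed state is the only optimal input. Indeed, the mutual information is the sum of the output entropy and a concave conditional entropy. It is strictly concave because the channel is injective, and it is unitarily invariant.

Up to a phase, the rotation (6) is conjugation by $I+(e^{i\vartheta}-1)\Phi_1$, where $\vartheta$ is a nonzero multiple of $t$. It preserves the expectation of $\Phi_1$. For small $t\ne0$, it does not preserve the top eigenspace. If it did, that space would contain a common eigenvector of $\Phi_1$ and $\Phi_2$, although $1+1/d$ is not an integer.

The expectation of $\Phi_2$ therefore drops strictly below $f$, while staying above $1/d^2$ for small $t$. The second marginal remains isotropic, so its relative entropy to $I/d^2$ strictly decreases. Proposition 1 gives $R_2<C_E$. The discontinuity follows because $C_E$ is continuous in $p$. ∎
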